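# A Short Proof of the Complexity Bounds of the Fast Alternating Minimization Algorithm for Model Predictive Control

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short, self-contained proof of the primal and dual $O(1/k^2)$ bounds of Pu, Zeilinger and Jones for the fast alternating minimization algorithm (FAMA). The setting is theirs: a strongly convex quadratic cost, self-dual cone constraints and a solvable dual problem. Both bounds follow from one inequality, obtained by completing a square in the Lagrangian. No conjugate functions, descent lemma or reduction to another algorithm are needed. The proof allows any starting point and any step-size up to twice the value $\tau_0$ used in the original analysis, and it gives the original constants at $\tau_0$. An example shows that below $\tau_0$ the dual constant has to depend on the step-size.

## 1. INTRODUCTION

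A model predictive controller has a fixed time in which to solve each optimization problem, so its solver should come with a bound on the number of iterations. Pu et al. [2014, Theorem 3.6] give such bounds for FAMA, the accelerated form of the method of Tseng [1991], on model predictive control (MPC) problems with polytopic and second-order cone constraints. Further splittings are treated in Pu et al. [2017].

The proofs known to us pass through the fast iterative shrinkage-thresholding algorithm (FISTA). They write the dual problem with conjugate functions and show that its smooth part has a Lipschitz gradient. They identify FAMA with FISTA on the dual, as in Goldstein et al. [2014], and then invoke the rate of Beck and Teboulle [2009]. A further argument recovers the primal bound. The most economical version we know is Beck and Teboulle [2014], combined with a short analysis of FISTA such as Tseng [2008]. Related bounds for MPC appear in Giselsson et al. [2013] and Patrinos and Bemporad [2014].

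This paper works with the iterates of FAMA directly. The algorithm computes the slack $\sigma^k$ from an extrapolated input $\hat u^k$. We pair this slack with the *next* input $u^{k+1}$ instead. That pair minimizes the Lagrangian at the new multiplier exactly, and its constraint residual is a fixed positive semidefinite matrix times the multiplier step. There is then no linearization error to estimate. The contributions are:

- **One inequality for both bounds:** Lemma 3.2 gives the primal bound when applied at the solution, and the dual bound when applied at the iterates. Table 1 lists what it replaces.
- **Initialization:** The listing in Pu et al. [2014] starts the momentum one iteration earlier than FISTA, so the theorem quoted there does not literally apply. Section 4 covers this start with one more estimate.
- **Step-size:** That listing requires $\tau<\tau_0$, whereas the accompanying proof corresponds to $\tau=\tau_0$. We prove step-size dependent bounds for all $0<\tau\le2\tau_0$. Section 5 shows that the printed dual constant is false for every $\tau<\tau_0$.

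| Task | Proof through FISTA | This paper |
|---|---|---|
| Dual function | Conjugate calculus, Lipschitz gradient | Completing a square |
| Meaning of one iteration | Equivalence with a dual proximal gradient step | Not needed |
| One-step estimate | Descent lemma, convexity of the smooth part, proximal inequality | Lemma 3.2 and a linear identity |
| Primal bound | Separate argument | Lemma 3.2 again |
| Summation | Telescoping | Telescoping |

*Table 1. Ingredients of the two proofs.*

Several ideas are borrowed. The telescoping sum goes back to Nesterov [1983], Güler [1992] and Beck and Teboulle [2009], and is carried out in full below. A proximal gradient step on a quadratic is known to be an exact proximal step in another metric, see Daubechies et al. [2004] and Condat et al. [2023]. Our residual identity (7) is the Lagrangian form of this fact. Chambolle and Pock [2015] use a related change of metric to accelerate block descent. Bounding the primal error by the dual gap follows Giselsson et al. [2013] and Beck and Teboulle [2014]. Our contribution is the direct argument that combines these ideas, together with the estimate in Section 4.

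## 2. FAMA FOR MPC

### 2.1 Notation

The Euclidean norm is $|\cdot|$. For $W\succeq0$ we write $\langle x,y\rangle_W=x^TWy$ and $|x|_W^2=x^TWx$. The largest eigenvalue of $C^TC$ is $\rho(C)$, and the smallest eigenvalue of $H$ is $\lambda_{\min}(H)$.

A cone $K$ is *self-dual* if $K=\{y\mid y^Tx\ge0\ \forall x\in K\}$. Such a cone is closed and convex. Its projection $\Pr_K(w)$ satisfies $(\Pr_K(w)-w)^T(x-\Pr_K(w))\ge0$ for all $x\in K$. A pair $(x,y)$ is *complementary* if $x,y\in K$ and $x^Ty=0$.

### 2.2 Problem and algorithm

Eliminating the states from the MPC problem and stacking its constraints gives the following form.

**Problem 2.1.**
$$\min_{u,\sigma}\ f(u)=u^THu+h^Tu\qquad\text{s.t.}\quad Cu-d=\sigma,\quad\sigma\in K=\mathbb C_1\times\dots\times\mathbb C_M .$$

Each $\mathbb C_i$ is a self-dual cone, for example an orthant or a second-order cone, so $K$ is self-dual. The Lagrangian and the dual function are
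$$L(u,\sigma,\lambda)=f(u)+\lambda^T(d+\sigma-Cu),\qquad D(\lambda)=\inf_{u,\ \sigma\in K}L(u,\sigma,\lambda).$$

**Assumption 2.2.** $H$ is symmetric positive definite, $C\ne0$, and $D$ has a maximizer $\lambda^\star$.

The last two conditions are implicit in Pu et al. [2014]. We set
$$\tau_0=\lambda_{\min}(H)/\rho(C),\qquad u(\lambda)=\tfrac12H^{-1}(C^T\lambda-h).$$

**Algorithm 1** (FAMA)

**Require:** $\lambda^{-1}=\lambda^0=\lambda^{start}$, $\tau>0$ and $\alpha_0\in\{0,1\}$. For $k=1,2,\dots$:

1. $\alpha_k=\big(1+\sqrt{1+4\alpha_{k-1}^2}\big)/2$
2. $\hat\lambda^k=\lambda^{k-1}+\frac{\alpha_{k-1}-1}{\alpha_k}(\lambda^{k-1}-\lambda^{k-2})$
3. $u^k=u(\lambda^{k-1})$ and $\hat u^k=u(\hat\lambda^k)$
4. $\sigma^k=\Pr_K(C\hat u^k-d-\hat\lambda^k/\tau)$
5. $\lambda^k=\hat\lambda^k+\tau(d+\sigma^k-C\hat u^k)$

**Remark 2.3.** Pu et al. [2014] obtain $\hat u^k$ by extrapolating $u^k$ and $u^{k-1}$ with the coefficient of Step 2. This gives the same vector, because $u(\cdot)$ is affine. The choice $\alpha_0=0$ is the FISTA initialization, to which their proof refers. The choice $\alpha_0=1$ is the one in their listing.

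Step 1 gives, for $k\ge1$,
$$\alpha_k(\alpha_k-1)=\alpha_{k-1}^2,\qquad\alpha_k\ge\alpha_{k-1}+\tfrac12,\qquad\alpha_k\ge\tfrac12(k+1+\alpha_0).\tag{1}$$

Completing the square in $u$ gives
$$L(u,\sigma,\mu)=q(\mu)+|u-u(\mu)|_H^2+\mu^T\sigma,\qquad q(\mu)=d^T\mu-\tfrac14|C^T\mu-h|_{H^{-1}}^2.\tag{2}$$
By self-duality, $D=q$ on $K$ and $D=-\infty$ elsewhere. Note that $\nabla q(\mu)=d-Cu(\mu)$.

## 3. COMPLEXITY BOUNDS

We first state two lemmas. One recognizes complementary pairs, and the other is the inequality behind both bounds.

**Lemma 3.1.** If $x\in K$ and $y^T(x'-x)\ge0$ for all $x'\in K$, then $(x,y)$ is complementary.

**Proof.** The choices $x'=0$ and $x'=2x$ give $y^Tx=0$. Then $y^Tx'\ge0$ on $K$, so $y\in K$. ∎

**Lemma 3.2.** If $(\lambda,\sigma)$ is complementary and $\mu\in K$, then
$$D(\mu)-D(\lambda)+|u(\mu)-u(\lambda)|_H^2\le(\mu-\lambda)^T\big(d+\sigma-Cu(\lambda)\big).\tag{3}$$

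**Proof.** By (2), $D(\mu)+|u(\mu)-u(\lambda)|_H^2\le L(u(\lambda),\sigma,\mu)$ and $D(\lambda)=L(u(\lambda),\sigma,\lambda)$. Subtract. ∎

**Theorem 3.3.** Consider Problem 2.1 under Assumption 2.2, and let $u^\star$ be its optimizer. Run Algorithm 1 from any $\lambda^{start}$, with $\alpha_0\in\{0,1\}$ and $0<\tau\le2\tau_0$. Put $R=|\lambda^{start}-\lambda^\star|$. Then for all $k\ge1$ we have $\lambda_i^k\in\mathbb C_i$ for $i=1,\dots,M$, and
$$\lambda_{\min}(H)\,|u^{k+1}-u^\star|^2\ \le\ D(\lambda^\star)-D(\lambda^k)\ \le\ \frac{2R^2}{\tau(k+1)^2}.\tag{4}$$
In particular, the bounds of Pu et al. [2014, Theorem 3.6] hold:
$$D(\lambda^\star)-D(\lambda^k)\le\frac{2\rho(C)R^2}{\lambda_{\min}(H)(k+1)^2}\qquad\text{if }\tau_0\le\tau\le2\tau_0,\tag{5}$$
$$|u^{k+1}-u^\star|^2\le\frac{4\rho(C)R^2}{\lambda_{\min}^2(H)(k+1)^2}\qquad\text{if }\tfrac12\tau_0\le\tau\le2\tau_0.\tag{6}$$

**Proof.** Write $\Delta_k=D(\lambda^\star)-D(\lambda^k)$. It suffices to prove $\lambda^k\in K$ and (4).

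*Cone membership.* Steps 4 and 5 say that $\sigma^k=\Pr_K(w)$ and $\lambda^k=\tau(\sigma^k-w)$ for the same vector $w$. By the projection inequality and Lemma 3.1, $(\lambda^k,\sigma^k)$ is complementary. In particular, $\lambda^k\in K$.

*Primal bound.* Put $\sigma^\star=Cu(\lambda^\star)-d=-\nabla q(\lambda^\star)$. Since $\lambda^\star$ maximizes $q$ on $K$, Lemma 3.1 shows that $(\lambda^\star,\sigma^\star)$ is complementary. Thus $(u(\lambda^\star),\sigma^\star)$ is feasible. By (2) it is the minimizer of $L(\cdot,\cdot,\lambda^\star)$, unique in $u$, and $L=f$ on feasible points. Hence $u^\star=u(\lambda^\star)$. Apply (3) to $(\lambda^\star,\sigma^\star)$ with $\mu=\lambda^k$. The right side vanishes, so $|u^{k+1}-u^\star|_H^2\le\Delta_k$. This gives the first inequality in (4).

*Dual bound.* Let $g^k=\lambda^k-\hat\lambda^k$ and $W=\tau^{-1}I-\frac12CH^{-1}C^T$. Since $\tau\le2\tau_0$, we have $0\preceq W\preceq\tau^{-1}I$. By Steps 5 and 3,
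$$d+\sigma^k-Cu(\lambda^k)=\tau^{-1}g^k-C\big(u(\lambda^k)-u(\hat\lambda^k)\big)=Wg^k.\tag{7}$$
Let $v^k=\lambda^k-\lambda^{k-1}$. Applying (3) to $(\lambda^k,\sigma^k)$ with $\mu=\lambda^\star$ and, for $k\ge2$, with $\mu=\lambda^{k-1}$ gives
$$\Delta_k\le-\langle g^k,\lambda^k-\lambda^\star\rangle_W,\qquad\Delta_k-\Delta_{k-1}\le-\langle g^k,v^k\rangle_W.\tag{8}$$
Put $z^k=\lambda^k-\lambda^\star+(\alpha_k-1)v^k$, so that $z^0=\lambda^{start}-\lambda^\star$. Step 2 reads
$$\alpha_kv^k=\alpha_kg^k+(\alpha_{k-1}-1)v^{k-1},\qquad\text{that is,}\qquad z^k=z^{k-1}+\alpha_kg^k.\tag{9}$$

Let $\alpha_0=0$; the case $\alpha_0=1$ is completed in Section 4. Add the inequalities (8) with weights $2\alpha_k$ and $2\alpha_{k-1}^2=2\alpha_k(\alpha_k-1)$. For $k=1$ the second weight is zero, and the term with $\Delta_0$ is omitted. Using (9), we get
$$2\alpha_k^2\Delta_k-2\alpha_{k-1}^2\Delta_{k-1}\le-2\alpha_k\langle g^k,z^k\rangle_W=|z^{k-1}|_W^2-|z^k|_W^2-\alpha_k^2|g^k|_W^2.\tag{10}$$
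Summation yields $2\alpha_k^2\Delta_k\le|z^0|_W^2\le R^2/\tau$. Since $\alpha_k\ge(k+1)/2$, this is the second inequality in (4). ∎

**Remark 3.4.** Pu et al. [2014] assume $\lambda^{start}\in K$ for the cone membership and the primal bound. This assumption is not needed. At $\tau=\tau_0$, inequality (4) also improves the factor $4$ in (6) to $2$.

## 4. THE EARLIER START OF THE MOMENTUM

This section finishes the proof of Theorem 3.3 for $\alpha_0=1$. Everything up to (9) remains valid. However, the weights in (10) would leave an initial term $\Delta_0$, which can be infinite. We lower the second weight to $2(\alpha_{k-1}^2-1)$, which is non-negative and vanishes for $k=1$. This adds $2\langle g^k,v^k\rangle_W\le|g^k|_W^2+|v^k|_W^2$ to the right side, so
$$2(\alpha_k^2-1)\Delta_k-2(\alpha_{k-1}^2-1)\Delta_{k-1}\le|z^{k-1}|_W^2-|z^k|_W^2+|v^k|_W^2-(\alpha_k^2-1)|g^k|_W^2.\tag{11}$$

The last two terms are absorbed by the estimate
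$$\alpha_k|v^k|_W^2\le(\alpha_k^2-1)|g^k|_W^2+(\alpha_{k-1}-1)|v^{k-1}|_W^2.\tag{12}$$
For $k=1$ this is an equality, since $v^1=g^1$ and $\alpha_1=\alpha_1^2-1$. For $k\ge2$, put $c=\alpha_k-\alpha_{k-1}+1\ge\frac32$. By (9), $v^k$ is the convex combination of $\alpha_kg^k/c$ and $v^{k-1}$ with weights $c/\alpha_k$ and $(\alpha_{k-1}-1)/\alpha_k$. Convexity of $|\cdot|_W^2$ gives (12) with the coefficient $\alpha_k^2/c$ in front of $|g^k|_W^2$. As $\alpha_k\ge2$, this coefficient is at most $\frac23\alpha_k^2\le\alpha_k^2-1$.

Adding (11) and (12) and summing gives
$$2(\alpha_k^2-1)\Delta_k+|z^k|_W^2+(\alpha_k-1)|v^k|_W^2\le|z^0|_W^2\le R^2/\tau .$$
By (1), $\alpha_k^2-1\ge(k+2)^2/4-1\ge(k+1)^2/4$, and (4) follows. ∎

## 5. EXAMPLE

This section is not needed for the proof. It shows that (5) and (6) cannot hold for all $\tau<\tau_0$, the range given in the original listing. The example uses a linear function on a half-line, as in the worst-case instances of Taylor et al. [2017].

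Take $H=1$, $h=0$, $C=(1,0)^T$, $d=(0,-1)^T$ and $K=\mathbb R_+^2$. Then $\tau_0=1$, $D(\lambda)=-\lambda_1^2/4-\lambda_2$ on $K$, $\lambda^\star=0$ and $u^\star=0$. Define
$$\delta_1=1,\qquad\delta_j=1+\frac{\alpha_{j-1}-1}{\alpha_j}\,\delta_{j-1},\qquad b_j=\delta_1+\dots+\delta_j .$$
Induction with (1) gives $1\le\delta_j\le(\alpha_j+1)/2$. Since $\alpha_j-\alpha_{j-1}\to\frac12$, it follows that $b_k\le(1+o(1))k^2/8$.

Fix $k$ and start from $\lambda^{start}=(0,R)^T$ with $R=2\tau b_k$. Steps 4 and 5 map $\hat\lambda^j=(0,s)^T$ to $\lambda^j=(0,\max\{0,s-\tau\})^T$. Hence $\lambda^j=(0,R-\tau b_j)^T$ for $1\le j\le k$, and
$$D(\lambda^\star)-D(\lambda^k)=\frac R2=\frac{R^2}{4\tau b_k}\ge(1-o(1))\,\frac{2R^2}{\tau(k+1)^2}\qquad(k\to\infty).$$
The dual bound in (4) is therefore asymptotically sharp for both initializations. For every $\tau<\tau_0$, inequality (5) fails on these instances once $k$ is large.

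Inequality (6) also needs a lower bound on $\tau$. Start from $\lambda^{start}=(1,0)^T$ and let $\tau\to0$. Then $|u^5-u^\star|^2\to\frac14$, while the right side of (6) for $k=4$ is $\frac4{25}$. We do not claim that $\tau_0/2$ is the smallest step-size for which (6) holds.

## 6. CONCLUSION

For a strongly convex quadratic cost, self-dual cone constraints and a solvable dual problem, the complexity bounds of FAMA follow from one Lagrangian inequality, one linear identity and a telescoping sum. The argument covers all step-sizes up to $2\tau_0$ and gives the published constants at $\tau_0$. One additional estimate extends it to the initialization printed in the original listing.
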